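# THE SPARSITY–OVERSAMPLING TRADEOFF IN COMPRESSIVE MATCHED SUBSPACE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how sparse a sampling matrix can be when $m$ measurements are used to test whether a vector in $\mathbb R^n$ lies in a $d$-dimensional subspace. Let $\theta=1-d/m$. We construct a random matrix, independent of the subspace, with $O(\varepsilon^{-2}\log(1/\delta)\log(e/\theta))$ expected nonzeros per column. With probability $1-\delta$, its projection residual is at least $1-\varepsilon$ times the mean residual of a dense Gaussian matrix. This holds for every fixed subspace and signal, provided $m$ exceeds a fixed power of $1/(\varepsilon\delta\theta)$. Conversely, for fixed $\theta$ and $1\ll m\ll n$, every matrix chosen independently of the subspace needs order $\log(e/\theta)$ nonzeros per column on average, even without noise. At fixed accuracy and confidence, the optimal sparsity therefore depends on the oversampling ratio and not on the dimension.

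*Index Terms* – Matched subspace detection, sparse sampling matrices, lower bounds, random matrix theory.

## 1. INTRODUCTION

We study the test of $\mathcal H_0:v\in S$ against $\mathcal H_1:v\notin S$, where $S\subset\mathbb R^n$ has dimension $d$ and $v$ is seen through an $m\times n$ matrix $A$. The detector knows $S$, but $A$ is chosen without reference to it. The two costs are the number of measurements and the number of nonzero entries of $A$. We determine how these costs trade off.

Balzano, Recht and Nowak [3] treated coordinate sampling under incoherence assumptions, and Azizyan and Singh [2] treated Gaussian matrices. Zhang and Balzano [1] considered independent sub-gaussian rows, partly to allow sparse matrices. In their simulations one third of the entries are nonzero, and the residual is close to $\frac{m-d}{n}\|v_\perp\|^2$ whenever $m>d$. Their error bounds deteriorate with the sub-gaussian norm and say nothing when columns have boundedly many nonzeros.

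We show that order $\log\frac{em}{m-d}$ nonzeros per column suffice to retain this residual in large dimensions. No matrix can use fewer, up to a constant factor. We also show that no matrix with i.i.d. rows achieves bounded sparsity.

The closest results come from sketching, where a lower bound on the least singular value of $A$ on $S+\mathbb Rv$ bounds the residual. Sparsity $O(\log^4d)$ suffices for any fixed ratio $m/d>1$ [4]. With $m=O(d)$, sparsity $O(\log d)$ gives a subspace embedding [5], and $O(\sqrt{\log d})$ gives the one-sided injection property of [6], as shown in [7]. All these bounds grow with $d$. Under a mild structural assumption, bounded sparsity cannot give an injection [8]. Moreover, even for Gaussian matrices this route yields a factor of about $\theta^2/4$ for small $\theta$, where the residual has $\theta$. We therefore analyze the residual directly.

Several ideas are borrowed. Our two-part matrix resembles a Raptor code [9], and the counting in our lower bound parallels density bounds for erasure codes [10]. We move a regularization parameter as rows arrive, as in [11], and use a continuity argument familiar from local laws [12]. We also use the two-choice allocation of blocked cuckoo hashing [13]. The step that removes the dependence on $d$ is a comparison inequality for inverse moments (Lemma 6), which we have not seen elsewhere.

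## 2. TEST STATISTIC

Let $U$ be an orthonormal basis of $S$, and let $v_\perp$ be the component of $v$ orthogonal to $S$. We observe $x=Av+\xi$ and use the test of [1],
$$T=\|(I-\mathcal P_{AU})x\|^2\ \underset{\mathcal H_0}{\overset{\mathcal H_1}{\gtrless}}\ \eta_\sigma,$$
where $\mathcal P_{AU}$ projects onto the range of $AU$. We keep the normalization $\mathbb EA^TA=\frac mnI$ of [1]. A Gaussian matrix then gives, without noise, $T\sim\frac1n\|v_\perp\|^2\chi^2_{m-d}$. Our benchmark is thus $\frac{m-d}{n}\|v_\perp\|^2$.

For non-Gaussian matrices, $\mathcal P_{AU}$ and $Av_\perp$ are generally dependent. The proof of Lemma 2 in [1] does not account for this, and we do not use that lemma.

For $v\notin S$, put $D=d+1$ and $V=[U,\ v_\perp/\|v_\perp\|]$. Let $u_j^T$ be the rows of $V$ and set $\ell_j=\|u_j\|^2\le1$, so that $\sum_ju_ju_j^T=I$ and $\sum_j\ell_j=D$. Let $y$ be the last coordinate vector of $\mathbb R^D$. For $H\succeq0$ define
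$$\mathcal T(H)=\min\{z^THz:\ y^Tz=1\},$$
which equals $1/(y^TH^{-1}y)$ when $H$ is invertible. Without noise,
$$T=\|v_\perp\|^2\,\mathcal T(V^TA^TAV).\tag{1}$$

## 3. MAIN RESULTS

Write $\operatorname{nnz}(A)$ for the number of nonzero entries of $A$. Logarithms are natural, and $C,c,C_0,\dots$ are positive absolute constants.

**Condition 1.** The sampling matrix has $m=N+2Mk$ rows and the form
$$A=\sqrt{\frac{m}{n(1+2k\omega)}}\begin{bmatrix}B\\ \sqrt\omega\,\Gamma\end{bmatrix},$$
where $\omega>0$ and $B,\Gamma$ are independent.

- $B$ is $N\times n$ with i.i.d. entries. Each is drawn from $\mathcal N(0,1/s)$ with probability $s/N$ and is zero otherwise.
- The rows of $\Gamma$ form two groups, each of $M$ blocks of $k$ rows. Every column independently picks one uniform block from each group. Its entries in these two blocks are independent $\mathcal N(0,1)$, and the rest are zero.

Then $\mathbb EA^TA=\frac mnI$, and each column has $s+2k$ nonzeros in expectation.

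**Condition 2.** The noise is independent of $A$. Its entries are i.i.d. with mean zero, variance $\sigma^2$ and sub-gaussian norm at most $K_1$.

### 3.1. Noiseless Data

**Theorem 1.** Let $1\le d<m\le n$, $\theta=1-d/m$ and $\varepsilon,\delta\in(0,\frac12]$, and assume $m\ge(\varepsilon\delta\theta)^{-C}$. The parameters in Condition 1 can be chosen, depending only on $m,d,\varepsilon,\delta$, so that
$$s+2k\le C\varepsilon^{-2}\log(1/\delta)\log(e/\theta)$$
and, for every $d$-dimensional $S$ and every $v$,
$$\mathbb P\Big(T\ge(1-\varepsilon)\frac{m-d}{n}\|v_\perp\|^2\Big)\ge1-\delta.\tag{2}$$

For the converse, fix $\theta\in(0,1)$ and consider the limit
$$m\to\infty,\qquad d/m\to1-\theta,\qquad n/m\to\infty.\tag{3}$$
Put $s_\theta=\frac{\log(1/\theta)}{1-\theta}$. Since $s_\theta\ge\max\{1,\log(1/\theta)\}$, we have $s_\theta\ge\frac12\log(e/\theta)$.

**Theorem 2.** Let $A$ be any sequence of random $m\times n$ matrices in the limit (3), and let $s$ be fixed.

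(a) If $s<s_\theta$, there are deterministic $S$ and $v\notin S$ with
$$\mathbb P(T=0)\ge\mathbb P(\operatorname{nnz}(A)\le sn)-o(1).$$

(b) If the rows of $A$ are i.i.d. and $\mathbb E\operatorname{nnz}(A)\le sn$, there are deterministic $S$ and $v\notin S$ with $\mathbb P(T=0)\to1$, however large $s$ is.

When $T=0$, some vector of $S$ has exactly the same measurements as $v$. The obstruction is therefore not specific to the statistic $T$.

**Corollary 1.** Fix $\varepsilon,\delta\in(0,\frac12]$. In the limit (3), let $s^*$ be the infimum of $\limsup\mathbb E\operatorname{nnz}(A)/n$ over sequences with $\mathbb EA^TA=\frac mnI$ that eventually satisfy (2) for all $S,v$. Then
$$(1-\delta)\,s_\theta\le s^*\le C\varepsilon^{-2}\log(1/\delta)\,s_\theta.$$

The lower bound follows from Theorem 2(a) and Markov's inequality, and the upper bound from Theorem 1.

Theorem 1 rests on two lemmas. The first says that $B$ gives the Gaussian residual after a small ridge $\lambda_*I$ is added. The second says that $\Gamma$ can replace this ridge.

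**Lemma 1.** Let $\gamma=D/N<1$, $p\ge1$ and $\varepsilon,\lambda_*\in(0,\frac12]$. Suppose
$$C_0\Big(\frac p\varepsilon\log\frac e{1-\gamma}+\log\frac1{\lambda_*}\Big)\le s\le\frac1{\lambda_*},\qquad N\ge\lambda_*^{-C_0}.\tag{4}$$
Then $H=V^TB^TBV+\lambda_*I$ satisfies $\mathbb E\operatorname{tr}H^{-1}\le2N/(1-\gamma)$ and
$$\mathbb P\big(\mathcal T(H)<e^{-2\varepsilon}(1-\gamma)\big)\le e^{-p\varepsilon}+\lambda_*.$$

**Lemma 2.** Let $\Lambda\succeq0$ be a fixed $D\times D$ matrix, let $p\ge1$ be an integer, and let $k=2p+11$. Suppose $0<\lambda\le\omega/8$ and $\omega\operatorname{tr}(\Lambda+\lambda I)^{-1}\le M$. Then for every $\varepsilon>0$,
$$\mathbb P\big(\mathcal T(\Lambda+\omega V^T\Gamma^T\Gamma V)<e^{-2\varepsilon}\mathcal T(\Lambda+\lambda I)\big)\le e^{-p\varepsilon}+\Big(7+\frac1{2\varepsilon}\Big)\frac\lambda\omega.$$

*Proof of Theorem 1.* Put $\varepsilon_1=\varepsilon/6$ and $\zeta=\varepsilon\delta\theta\le\frac14$. Choose
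$$p=\Big\lceil\frac{\log(5/\delta)}{\varepsilon_1}\Big\rceil,\quad k=2p+11,\quad M=\Big\lfloor\frac{\varepsilon_1\theta m}{8k}\Big\rfloor,\quad N=m-2Mk,\quad\omega=\frac{\delta(1-\gamma)M}{10N}.$$
The assumption on $m$ gives $1-\gamma\ge e^{-\varepsilon_1}\theta$, $2k\omega\le\varepsilon_1$ and $\omega\ge c\zeta^2$.

Take $\lambda_*=\zeta^{C'}$, and let $s$ equal the lower bound in (4) with $\varepsilon_1$ in place of $\varepsilon$. For a large absolute $C'$, we have $\lambda_*\le\varepsilon_1\delta\omega/10$ and $s\le1/\lambda_*$. For large $C$ we also have $N\ge\lambda_*^{-C_0}$. These choices satisfy the bound on $s+2k$.

Let $\Lambda=V^TB^TBV$. By Lemma 1 and Markov's inequality, with probability at least $1-3\delta/5$,
$$\mathcal T(\Lambda+\lambda_*I)\ge e^{-3\varepsilon_1}\theta\quad\text{and}\quad\omega\operatorname{tr}(\Lambda+\lambda_*I)^{-1}\le M.$$
Given such a $B$, Lemma 2 yields $\mathcal T(\Lambda+\omega V^T\Gamma^T\Gamma V)\ge e^{-5\varepsilon_1}\theta$ except with probability $2\delta/5$. Now (1) gives $T\ge e^{-\varepsilon}\frac{\theta m}n\|v_\perp\|^2$. ∎

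*Proof of Theorem 2.* We start with an observation. Let $W$ have dimension $D$, let $v$ be uniform on its unit sphere, and put $S=W\cap v^\perp$. If $Az=0$ for some nonzero $z\in W$, then almost surely $z^Tv\ne0$, so $Av\in AS$ and $T=0$.

It thus suffices to find a set $J$ of $D$ columns, chosen independently of $A$, that is linearly dependent with the stated probability. Taking $W=\mathbb R^J$ and averaging then gives a deterministic pair $(S,v)$.

(a) Since $s<s_\theta$, there is $g\in(0,1-\theta)$ with $1-e^{-sg}<g$. Fix a realization with $\operatorname{nnz}(A)\le sn$, and select each column independently with probability $\pi=gm/n$.

Call a column heavy if it has more than $\sqrt m$ nonzeros, and light otherwise. The expected number of selected heavy columns is at most $s\sqrt m$. Let $F$ count the rows that vanish on all selected light columns. By Jensen's inequality and the Efron–Stein inequality (Lemma 3),
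$$\mathbb EF\ge m(1-\pi)^{sn/m}=(e^{-sg}-o(1))m,\qquad\operatorname{Var}F\le\pi\sqrt m\,sn\le sm^{3/2}.$$
So with probability $1-o(1)$, uniformly over such realizations, we select $gm+o(m)$ columns of rank at most $(1-e^{-sg})m+o(m)$. They are dependent and fewer than $D$. Pad the selection to size $D$ by a fixed rule, trimming it in the exceptional case.

(b) Let $J$ be the $D$ columns with the fewest expected nonzeros. Call a row heavy if it has more than $\sqrt m$ nonzeros in $J$. The expected number of heavy rows is at most $s\sqrt m$. As above, the number of columns of $J$ that vanish on all light rows has mean at least $D(1-s/m)^m$ and variance at most $sm^{3/2}$. With probability $1-o(1)$, therefore, $\Omega(m)$ columns of $J$ are supported on $o(m)$ rows. ∎

### 3.2. Noisy Data

Theorem 2 of [1] asks for $m>2ed$ and $\|v_\perp\|^2$ of order $n\sigma^2$. At fixed confidence, the sparse matrix detects signals at the smaller scale $n/\sqrt{m-d}$ familiar from the Gaussian chi-square test.

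**Theorem 3.** Let $A$ be as in Theorem 1 with $\varepsilon=\frac12$, and assume Condition 2. Put $r=m-\operatorname{rank}(AU)$, $L=\log(2/\delta)$ and $\eta_\sigma=r\sigma^2+C_3K_1^2\sqrt{rL}$. The false alarm probability is at most $\delta$. The miss probability is at most $4\delta$ whenever
$$\|v_\perp\|^2\ge C_4K_1^2\,n\sqrt{L/(m-d)}.$$

*Proof.* Let $\Pi=I-\mathcal P_{AU}$ and $Z=\Pi Av_\perp$, so that $T=\|Z\|^2+2\xi^TZ+\xi^T\Pi\xi$. The assumption on $m$ gives $r\ge m-d\ge L$. Given $A$, the Hanson–Wright and Hoeffding inequalities (Lemma 3) show that each of
$$|\xi^T\Pi\xi-r\sigma^2|<C_3K_1^2\sqrt{rL},\qquad|\xi^TZ|\le CK_1\sqrt L\,\|Z\|$$
fails with probability at most $\delta$. The first bound controls false alarms.

By (2) and the observation in the proof of Theorem 2, $A$ is injective on $S+\mathbb Rv$ with probability at least $1-\delta$. In that case $r=m-d$. By (2) again, $\|Z\|^2\ge\frac12C_4K_1^2\sqrt{(m-d)L}$ with probability at least $1-\delta$. For large $C_4$, these four events imply $T>\eta_\sigma$. ∎

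## 4. NUMERICAL VALUES

For $m/d=2,\ 1.1,\ 1.01,\ 1.001$, the threshold $s_\theta$ of Theorem 2 is approximately $1.39,\ 2.64,\ 4.66,\ 6.92$. The constants in Theorem 1 are large and have not been optimized. We report no simulations.

## 5. CONCLUSION

At fixed accuracy and confidence, and for $1\ll m\ll n$ with a fixed ratio $m/d>1$, matched subspace detection requires $\Theta(\log\frac{em}{m-d})$ nonzeros per column. That many suffice to retain the Gaussian residual without incoherence assumptions. We have not determined the sharp constant or the optimal dependence on $\varepsilon$ and $\delta$. Theorem 1 also leaves out the range where $m-d$ is below about $m^{1-1/C}$.

## Proof of Main Results

We use the following standard facts.

**Lemma 3** ([14, 15, 16]).

1. (Efron–Stein) If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
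2. If $Z=\sum Z_i$ with independent $Z_i\ge0$, then $\mathbb P(Z\le\mathbb EZ-x)\le\exp(-x^2/(2\sum\mathbb EZ_i^2))$ for $x>0$. If also $Z_i\le1$, then $\mathbb P(Z\ge x)\le(e\,\mathbb EZ/x)^x$.
3. (Anderson) A shift cannot increase the probability that a centered Gaussian vector lies in a symmetric convex set.
4. Under Condition 2, for a fixed vector $z$ and a fixed orthogonal projection $\Pi$ of rank $r$,
$$\mathbb P(|\xi^Tz|>xK_1\|z\|)\le2e^{-cx^2},\qquad\mathbb P(|\xi^T\Pi\xi-r\sigma^2|\ge xK_1^2)\le2e^{-c\min(x^2/r,\,x)}.$$

### A. The matrix $B$

Assume (4). Call a quantity *negligible* if it is at most $\lambda_*^{-C'}(e^{-c's}+N^{-c'})$, with absolute constants that do not depend on $C_0$. Negligible quantities stay negligible under square roots and under multiplication by fixed powers of $s$, $p$ or $1/\lambda_*$. Only finitely many pairs $(C',c')$ occur. We choose $C_0$ last, so that all these bounds are at most $\lambda_*^{10}$.

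For $H\succeq0$ of any size, put $\phi_K(H)=N^{-1}\sum_j\min(H_{jj},K)$.

**Lemma 4.** Let $H\succeq0$ be fixed with $\|H\|_F^2\le N/\lambda_*^2$, and let $\phi=\phi_K(H)$. Let $a$ have i.i.d. entries distributed as those of $B$. For $x>0$,
$$\mathbb P(a^THa\le\phi-2x)\le e^{-sx^2/(6K\phi)}+\frac2{x^2\lambda_*^2N},\tag{5}$$
$$\mathbb E\frac1{1+a^THa}\le\frac1{1+\phi}+\frac{6K}{s(1+\phi)^2}+e^{-s(1+\phi)/(24K)}+\frac2{\lambda_*\sqrt N}.\tag{6}$$

*Proof.* We have $a^THa\ge Z+O$, where $Z=\sum_ja_j^2\min(H_{jj},K)$ and $O$ is the off-diagonal part. Since $\mathbb Ea_j^2=1/N$, we have $\mathbb EZ=\phi$ and $\mathbb EO^2\le2/(\lambda_*^2N)$. Since $\mathbb Ea_j^4=3/(sN)$, the second moments of the terms of $Z$ sum to at most $3K\phi/s$. Lemma 3 and Chebyshev's inequality give (5).

For (6), use $(1+a^THa)^{-1}\le(1+Z)^{-1}+|O|$ and
$$\mathbb E\frac1{1+Z}=\frac1{1+\phi}+\mathbb E\frac{(Z-\phi)^2}{(1+\phi)^2(1+Z)}.$$
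On the event $1+Z\ge(1+\phi)/2$, bound the last term using $\operatorname{Var}Z\le3K\phi/s$. On its complement the integrand is at most one, and Lemma 3 bounds the probability. ∎

For $0\le t\le N$ and $\lambda_*\le\lambda\le2$, let $X$ consist of the first $t$ rows of $BV$. Define
$$G=(\lambda I+X^TX)^{-1},\quad Q=VGV^T,\quad R=\lambda(\lambda I+XX^T)^{-1},\quad z=VGy,$$
$$\mu=t/N,\qquad h=1+\mathbb E\operatorname{tr}G/N.$$
Then $1\le h\le2/\lambda_*$, $Q_{jj}\le\ell_j/\lambda$ and $\|z\|\le1/\lambda$. Call an index $j$ *bad* if $Q_{jj}>24h$.

**Lemma 5.** Suppose $\mu\ge\frac18$ or $\lambda+\gamma-\mu\ge\frac1{24}$. Then $\mathbb E\sum_{j\text{ bad}}z_j^2$ is negligible, and
$$\mu-\gamma+\lambda(h-1)\le(1+C_1/s)\,\mu/h.\tag{7}$$

*Proof.* Let $b_i$ be row $i$ of $B$, and let $Q^{(i)}$ be $Q$ computed without that row. We have
$$\mathbb E\operatorname{tr}R/N=\mu-\gamma+\lambda(h-1),\qquad R_{ii}=(1+b_i^TQ^{(i)}b_i)^{-1}.\tag{8}$$
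Deleting a row increases $Q$ by a positive semidefinite rank-one matrix of trace at most $1/\lambda$. It decreases $R$, padded with zeros, by such a matrix of trace at most one. By Efron–Stein, for every $K\le\infty$,
$$\operatorname{Var}\phi_K(Q)\le\frac1{\lambda^2N},\quad\operatorname{Var}\phi_K(R)\le\frac1N,\quad|\phi_K(Q^{(i)})-\phi_K(Q)|\le\frac1{\lambda N}.\tag{9}$$

If $\lambda+\gamma-\mu\ge\frac1{24}$, then (8) gives $\lambda h\ge\frac1{24}$. No index is bad, and only Step 2 below is needed. In Steps 1 and 3 we assume $\mu\ge\frac18$.

*Step 1: the quantity $\beta(\lambda)=N^{-1}\mathbb E\sum_{j\text{ bad}}Q_{jj}$ is negligible.* Fix $t$. We prove this assuming that $\lambda\ge1$ or $\beta(2\lambda)\le\frac18$. The conclusion implies $\beta(\lambda)\le\frac18$, so induction covers $[\lambda_*,2]$ without any loss in the constants.

We have $Q(\lambda)\preceq2Q(2\lambda)$ and $h(\lambda)\ge h(2\lambda)$. The assumption therefore gives
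$$h\ge1+\mathbb E\phi_{48h}(Q)\ge h-\tfrac14\ge\tfrac34h.$$
By (9), $0.7h\le1+\phi_{48h}(Q^{(i)})\le2h$ except with negligible probability. Applying (5) with $x=h/10$ shows that $\mathbb P(R_{ii}>2/h)$ is negligible.

Jensen's inequality in (8) gives $\mathbb ER_{ii}\ge(h+\frac1{\lambda N})^{-1}$. Since $R_{ii}\le1$, we obtain $\mathbb E\phi_{2/h}(R)\ge1/(9h)$. By (9), the event
$$\mathcal F=\{\phi_{2/h}(R)\ge1/(10h)\}$$
fails with negligible probability.

Now fix $j$ with $\ell_j>0$, and let $a$ be column $j$ of the first $t$ rows of $B$. Put
$$\hat u=u_j/\sqrt{\ell_j},\qquad X'=X(I-\hat u\hat u^T),\qquad R'=\lambda(\lambda I+X'X'^T)^{-1}\succeq R.$$
Then $X\hat u=x_0+\sqrt{\ell_j}\,a$, where $x_0$ and $X'$ depend only on the other columns. By the Schur complement formula,
$$Q_{jj}=\ell_j/\tau,\qquad\tau=\lambda+(X\hat u)^TR'(X\hat u).$$
So if $j$ is bad, the vector $a+x_0/\sqrt{\ell_j}$ lies in the ellipsoid $\{x:x^TR'x\le1/(24h)\}$.

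The event $\mathcal F_j=\{\phi_{2/h}(R')\ge1/(10h)\}$ contains $\mathcal F$ and does not depend on $a$. Condition on the other columns and on any one entry $a_i$. Given the support of the remaining entries, Anderson's inequality removes the shift, including the contribution of $a_i$. On $\mathcal F_j$, the matrix $R'$ with index $i$ deleted has $1/(12h)\le\phi_{2/h}\le2/h$. Hence (5) with $x=1/(48h)$ gives
$$\mathbb P(j\text{ bad}\mid\text{other columns},\,a_i)\le\nu\quad\text{on }\mathcal F_j,\tag{10}$$
with $\nu$ negligible. It follows that $\beta(\lambda)\le(\nu+\mathbb P(\mathcal F^c))/\lambda$, which is negligible.

*Step 2: proof of (7).* By Step 1 and (9), $1+\phi_{24h}(Q^{(i)})\ge(1-1/s)h$ except with negligible probability. Then (6) gives $\mathbb ER_{ii}\le(1+C_1/s)/h$. The negligible terms are absorbed because $1/(sh)\ge\lambda_*^2/2$. Substitute this in (8).

*Step 3: the mass of $z$ on bad indices.* Let $w=X'(\lambda I+X'^TX')^{-1}y$. It does not depend on $a$, and $\|w\|^2\le1/\lambda$. Block inversion gives $\tau z_j=\sqrt{\ell_j}\,(y^T\hat u-w^TX\hat u)$. Writing $\tau^0,z_j^0$ for the values at $a=0$, we get
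$$\tau z_j=\tau^0z_j^0-\ell_jw^Ta.$$
Both $\tau$ and $\tau^0$ are at least $\lambda$, and each is at most twice the other plus $2\|a\|^2$. Hence
$$z_j^2\le C\lambda^{-2}\big[(1+\|a\|^4)(z_j^0)^2+\ell_j(w^Ta)^2\big],\tag{11}$$
and the same holds with $z_j$ and $z_j^0$ exchanged.

We have $\mathbb E\|a\|^8\le C$ and $(w^Ta)^2\le|\operatorname{supp}a|\sum_iw_i^2a_i^2$. Apply Cauchy–Schwarz with (10), conditioning on $a_i$ in the $i$th term of this sum. On $\mathcal F_j$ this gives
$$\mathbb E_a[z_j^2\mathbf 1_{j\text{ bad}}]\le C\lambda^{-2}\sqrt\nu\,\Big[(z_j^0)^2+\frac{s\ell_j}{\lambda N}\Big].$$
Next, average the exchanged form of (11) over the event $\|a\|^2\le2$, which has probability at least $\frac12$. This gives
$$(z_j^0)^2\le C\lambda^{-2}\Big[\mathbb E_az_j^2+\frac{\ell_j}{\lambda N}\Big].$$
Take expectations and sum over $j$, using $\|z\|^2\le\lambda^{-2}$ and $\sum\ell_j\le N$. The contribution of $\mathcal F$ is negligible, and that of $\mathcal F^c$ is at most $\lambda^{-2}\mathbb P(\mathcal F^c)$. ∎

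*Proof of Lemma 1.* We add the rows one at a time while lowering $\lambda$ along a deterministic path.

*The path.* Let $\Phi(\mu,\lambda)$ be the unique positive root of $1=\lambda/\Phi+\mu/(\Phi+\gamma)$, and put $r=\Phi/(\Phi+\gamma)$. Then
$$\Phi+\gamma>\mu,\qquad\Phi=\lambda+\mu r,\qquad\mu-\gamma+\lambda(1/r-1)=\mu r.$$
Comparing the last identity with (7) shows that, wherever Lemma 5 applies,
$$h\le(1+C_1/s)/r.\tag{12}$$

Put $\alpha=(2C_1+288)p/s$. By (4), $3\alpha\log\frac e{1-\gamma}\le\varepsilon$. Let $\lambda(\mu)$ solve $\lambda'=-(1-\alpha)r$ with $\lambda(1)=\lambda_*$. Then $\lambda_*\le\lambda(\mu)\le2$ on $[0,1]$. Differentiating $\Phi=\lambda+\mu r$ along the path gives
$$0\le(\log\Phi)'=\frac{\alpha}{\Phi+\gamma-\mu\gamma/(\Phi+\gamma)}\le\frac\alpha{\Phi+(\gamma-\mu)_+}.$$
At $\mu=1$ we have $\Phi>1-\gamma$. Also
$$\int_0^1\frac{d\mu}{(1-\gamma)/2+(\gamma-\mu)_+}\le2+\log\frac2{1-\gamma}\le3\log\frac e{1-\gamma}.$$
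Since $e^{-\varepsilon}>\frac12$, integrating backward shows that $\Phi\ge e^{-\varepsilon}(1-\gamma)$ along the whole path. In particular,
$$\lambda(0)\ge e^{-\varepsilon}(1-\gamma).\tag{13}$$

Write $\lambda_t=\lambda(t/N)$. If $\mu=t/N<\frac18$, then $\lambda_t+\gamma-\mu\ge\lambda_0+\gamma-2\mu\ge\frac14$. So Lemma 5 applies at every $(t,\lambda_t)$ and $(t,\lambda_{t+1})$. At $t=N$ we have $r\ge1-\gamma$, and (12) gives the stated trace bound.

Along the path, $(\log r)'\le1/\lambda_*$. Also $h(t,\lambda_{t+1})\le h(t,\lambda_t)\lambda_t/\lambda_{t+1}$. With (12), these give
$$N(\lambda_t-\lambda_{t+1})\,h(t,\lambda_{t+1})\le(1-\alpha)(1+C_1/s)e^{2/(\lambda_*N)}\le1-\alpha/2.\tag{14}$$

*One step.* Let $f_t=y^TG(t,\lambda_t)y$. From here on, evaluate $G,Q,z,h$ and $f=y^TGy$ at $(t,\lambda)$ with $\lambda=\lambda_{t+1}$. The function $f^p$ is convex in $\lambda$, with derivative $-pf^{p-1}\|z\|^2$. By (14),
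$$f^p\le f_t^p+pf^{p-1}\frac{(1-\alpha/2)\|z\|^2}{Nh}.\tag{15}$$

Let $b$ be the next row of $B$. Then $f_{t+1}=f-(b^Tz)^2/(1+b^TQb)$. Since $(1-x)^p\le1/(1+px)$ on $[0,1]$,
$$f_{t+1}^p\le f^p-pf^{p-1}\frac{(b^Tz)^2}{1+b^T\tilde Qb},\qquad\tilde Q=Q+p\,\frac{zz^T}f.\tag{16}$$
By Cauchy–Schwarz, $zz^T/f\preceq Q$. Hence $\tilde Q\preceq2pQ$ and $\operatorname{tr}\tilde Q\le\operatorname{tr}Q+p/\lambda$.

Let $\tilde z$ be $z$ with its bad coordinates set to zero. Expanding fourth moments gives
$$\mathbb E_b(b^T\tilde z)^2\,b^T\tilde Qb\le\frac{\|\tilde z\|^2\operatorname{tr}\tilde Q+2\tilde z^T\tilde Q\tilde z}{N^2}+\frac3{sN}\sum_j\tilde z_j^2\tilde Q_{jj}.$$
On the support of $\tilde z$ we have $\tilde Q_{jj}\le48ph$. With $\Xi=|1+\operatorname{tr}Q/N-h|+5p/(\lambda N)$, it follows that
$$\mathbb E_b(b^T\tilde z)^2(1+b^T\tilde Qb)\le\frac{\|\tilde z\|^2}N\big(h+\Xi+\alpha h/2\big).$$

Apply $x^2/w\ge2xx'-x'^2w$ with $x=b^Tz$, $x'=b^T\tilde z/h$ and $w=1+b^T\tilde Qb$. This yields
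$$\mathbb E_b\frac{(b^Tz)^2}{1+b^T\tilde Qb}\ge\frac{(1-\alpha/2)\|z\|^2}{Nh}-\frac{E_t}N,\qquad E_t=\sum_{j\text{ bad}}z_j^2+\frac{\Xi}{\lambda^2}.$$
By Lemma 5 and (9), $\mathbb EE_t$ is negligible. Combining this bound with (15) and (16),
$$\mathbb E_bf_{t+1}^p\le f_t^p+pf^{p-1}E_t/N.$$

*Stopping.* We have $f_0=1/\lambda_0\ge\frac12$. Stop when $f_t$ first exceeds $F=e^\varepsilon f_0$. Before that time, $f\le(1+\frac1{\lambda_*N})F$, so $f^{p-1}\le4F^p$. Summing the last inequality up to the stopping time gives
$$\mathbb P\big(\max_tf_t>F\big)\le e^{-p\varepsilon}+4p\max_t\mathbb EE_t\le e^{-p\varepsilon}+\lambda_*.$$
Outside this event, (13) gives $\mathcal T(H)=1/f_N\ge e^{-2\varepsilon}(1-\gamma)$. ∎

### B. The matrix $\Gamma$

For $\Lambda\succ0$, $\Sigma_i\succeq0$ and positive weights $g=(g_i)$, write $Y_g=(\Lambda+\sum g_i\Sigma_i)^{-1}$. For any positive weights $t=(t_i)$,
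$$Y_g\preceq Y_t\Big(\Lambda+\sum_it_i^2g_i^{-1}\Sigma_i\Big)Y_t.\tag{17}$$
This follows by taking the Schur complement in
$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\Lambda+\sum_i\begin{pmatrix}g_i&t_i\\t_i&t_i^2/g_i\end{pmatrix}\otimes\Sigma_i\succeq0.$$

**Lemma 6.** Let $\Lambda\succ0$. Let $W_i=X_i^TX_i$ be finitely many independent matrices, where $X_i$ has $k$ independent $\mathcal N(0,\Sigma_i)$ rows. Let $p\ge1$ and $\kappa=k-1-2p>0$. There are numbers $\beta_i>0$ such that $Y=(\Lambda+\kappa\sum\Sigma_i/\beta_i)^{-1}$ satisfies
$$\beta_i\le1+\operatorname{tr}(\Sigma_iY),\qquad\Big\|y^T\big(\Lambda+\textstyle\sum W_i\big)^{-1}y\Big\|_{L^p}\le y^TYy.$$

*Proof.* Define $W_i'$ like $W_i$ but with $k-1$ rows, and let $g_i\sim\chi^2_{k-1}$ be independent. For $z\in\mathbb R^D$,
$$\mathbb Ee^{-z^TW_i'z/2}=(1+z^T\Sigma_iz)^{-(k-1)/2}=\mathbb Ee^{-g_iz^T\Sigma_iz/2}.\tag{18}$$
Define probability laws for $(z,W')$ and $(z,g)$ by weighting the product of Lebesgue measure and the original law by
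$$e^{-z^T(\Lambda+\sum W_i')z/2}\quad\text{and}\quad e^{-z^T(\Lambda+\sum g_i\Sigma_i)z/2},$$
respectively, and normalizing. Write $\mathbb E_*$ and $\|\cdot\|_*$ for expectations and $L^p$ norms under these laws.

By (18), $z$ has the same marginal under both laws. It is centered Gaussian with covariance $(\Lambda+\sum W_i')^{-1}$ given $W'$, and with covariance $Y_g$ given $g$. Computing $\mathbb E_*|y^Tz|^{2p}$ in both ways gives
$$\big\|y^T(\Lambda+\textstyle\sum W_i')^{-1}y\big\|_*=\|y^TY_gy\|_*.\tag{19}$$

Given $z$, the $W_i'$ are independent. Each is formed from $k-1$ independent Gaussian rows with covariance $\Sigma_i-w_iw_i^T$, where $w_i=\Sigma_iz/\sqrt{1+z^T\Sigma_iz}$.

One extra row compensates for this rank-one loss. For fixed $z$, write $X_i=\tilde X_i+a_iw_i^T$, where $\tilde X_i$ has rows of covariance $\Sigma_i-w_iw_i^T$ and $a_i\sim\mathcal N(0,I_k)$ is independent of it. Let $O_i$, a function of $a_i$, have $k-1$ orthonormal rows orthogonal to $a_i$. Then
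$$W_i\succeq(O_iX_i)^T(O_iX_i)=(O_i\tilde X_i)^T(O_i\tilde X_i),$$
and the right side has the conditional law of $W_i'$ given $z$. This holds for every $z$. So the $L^p$ norm in the lemma is at most the common value in (19).

The new marginal of $g$ has density proportional to $\det(Y_g)^{1/2}\prod_ig_i^{(k-3)/2}e^{-g_i/2}$. Integration by parts in $g_i$ gives
$$\kappa\,\mathbb E_*g_i^{-p}=\mathbb E_*\big[g_i^{1-p}(1+\operatorname{tr}\Sigma_iY_g)\big].$$
All terms are finite and the boundary terms vanish, because $\kappa>0$ and $Y_g\preceq\Lambda^{-1}$. Set $\beta_i=\kappa\|g_i^{-1}\|_*$. Hölder's inequality gives $\beta_i\le1+\|\operatorname{tr}\Sigma_iY_g\|_*$.

Finally, apply (17) with $t_i=\kappa/\beta_i$, followed by Minkowski's inequality. For every $H\succeq0$,
$$\|\operatorname{tr}HY_g\|_*\le\operatorname{tr}\big[HY(\Lambda+\textstyle\sum t_i\Sigma_i)Y\big]=\operatorname{tr}HY.$$
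Taking $H=\Sigma_i$ and $H=yy^T$ proves both claims. ∎

*Proof of Lemma 2.* We may assume $\Lambda\succ0$, by adding a multiple of $I$ and letting it decrease to zero. Put
$$\rho=\lambda/\omega,\qquad G=(\Lambda+\lambda I)^{-1},\qquad P=\lambda VGV^T.$$
Then $0\preceq P\preceq I$, $\sum_lP_{jl}^2\le P_{jj}\le1$ and $\operatorname{tr}P\le\rho M$. Write $j\sim i$ if column $j$ picks block $i$.

*Reduction to the block choices.* Condition on these choices, and apply Lemma 6 with $\Sigma_i=\omega\sum_{j\sim i}u_ju_j^T$ and $\kappa=10$. Let $q_j$ be the smaller of the two values $\beta_i$ with $j\sim i$. Then $Y\preceq(\Lambda+\sum_j\frac{10\omega}{q_j}u_ju_j^T)^{-1}$. Inequality (17), with all $t_j=\lambda$, gives
$$Y\preceq G+\frac{\lambda\rho}{10}\sum_j\Big(q_j-\frac{10}\rho\Big)Gu_ju_j^TG.\tag{20}$$
Consequently,
$$\beta_i\le1+\sum_{r\sim i}\Big(\frac{P_{rr}}\rho+\frac1{10}\sum_lP_{rl}^2q_l\Big).\tag{21}$$

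*A balanced allocation.* Give column $l$ the weight $P_{ll}$. Let $\mathcal E$ be the event that, for every set $\mathcal I$ of blocks, the columns with both blocks in $\mathcal I$ have total weight at most $|\mathcal I|$. For $|\mathcal I|=x$, this weight has mean at most $\rho x^2/(4M)$. By Lemma 3,
$$\mathbb P(\mathcal E^c)\le\sum_{x\ge1}\Big(\frac{2eM}x\Big)^x\Big(\frac{e\rho x}{4M}\Big)^x\le7\rho.$$

Fix $j$, and let $\mathcal E_j\supseteq\mathcal E$ be the same event with column $j$ omitted. On $\mathcal E_j$, the max-flow min-cut theorem lets us split each column $l\ne j$ between its two blocks in proportions $w_{li}$, so that
$$\sum_{l\sim i,\ l\ne j}P_{ll}w_{li}\le1\quad\text{for every block }i.$$
Choose these proportions as a function of the columns other than $j$. Note that $q_l\le\sum_iw_{li}\beta_i$.

*Bounding $q_j$.* Separate the terms of (21) with $r=j$ or $l=j$. This gives the entrywise inequality $\beta\le f+J\beta+g$, where
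$$f_i=1+\frac1\rho\sum_{r\sim i,\ r\ne j}P_{rr},\qquad J_{ii'}=\frac1{10}\sum_{r\sim i,\ r\ne j}\ \sum_{l\sim i',\ l\ne j}P_{rl}^2w_{li'},$$
and $g\ge0$ satisfies
$$\|g\|_1\le\frac2\rho+\frac15\Big(q_j+\sum_lP_{jl}^2q_l\Big).$$

We have $\|f\|_1\le4M$, and every column sum of $J$ is at most $\frac15$. Thus $(I-J)^{-1}$ is nonnegative and has $\ell_1$ operator norm at most $\frac54$.

The vector $(I-J)^{-1}f$ has total mass at most $5M$ and does not depend on the choices of column $j$. Its average $Z_j$ over the two blocks of $j$ therefore satisfies $\mathbb E[Z_j\mathbf 1_{\mathcal E_j}]\le\frac52$. From $\beta\le(I-J)^{-1}(f+g)$ we obtain, on $\mathcal E$,
$$q_j\le Z_j+\frac5{2\rho}+\frac14\Big(q_j+\sum_lP_{jl}^2q_l\Big).$$
Put $\hat q_j=(q_j-5/\rho)_+$. Then $\hat q_j\le Z_j+\frac14(\hat q_j+\sum_lP_{jl}^2\hat q_l)$ on $\mathcal E$. Take expectations, which are finite because there are finitely many block choices, and maximize over $j$. This gives
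$$\max_j\mathbb E[\hat q_j\mathbf 1_{\mathcal E}]\le5.$$

*Conclusion.* By (20),
$$\mathbb E\big[(y^TYy-y^TGy)_+\mathbf 1_{\mathcal E}\big]\le\frac{\lambda\rho}2\,y^TG^2y\le\frac\rho2\,y^TGy.$$
So $y^TYy\le e^\varepsilon y^TGy$ except with probability $7\rho+\rho/(2\varepsilon)$. Given the block choices, Lemma 6 and Markov's inequality show that
$$y^T(\Lambda+\omega V^T\Gamma^T\Gamma V)^{-1}y\le e^\varepsilon y^TYy$$
except with probability $e^{-p\varepsilon}$. Taking reciprocals completes the proof. ∎

## 6. REFERENCES

[1] D. Zhang and L. Balzano, "Matched subspace detection using compressively sampled data," in *IEEE ICASSP*, 2017.

[2] M. Azizyan and A. Singh, "Subspace detection of high-dimensional vectors using compressive sampling," in *IEEE SSP*, 2012.

[3] L. Balzano, B. Recht, and R. Nowak, "High-dimensional matched subspace detection when data are missing," in *IEEE ISIT*, 2010.

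[4] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," in *ACM STOC*, 2024.

[5] D. Heidary, "SparseStack is an optimal oblivious subspace embedding," arXiv:2609.02978, 2026.

[6] C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, "Faster linear algebra algorithms with structured random matrices," arXiv:2508.21189, 2025.

[7] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff, "Optimal injectivity of the SparseStack," arXiv:2611.12867, 2026.

[8] H. Huang, M. Rudelson, and K. Tikhomirov, "Well-invertible column subsets of sparse matrices are rare," arXiv:2607.05384, 2026.

[9] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[10] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

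[11] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[12] Y. He, A. Knowles, and M. Marcozzi, "Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs," *Ann. Probab.*, vol. 47, 2019.

[13] M. Dietzfelbinger and C. Weidling, "Balanced allocation and dictionaries with tightly packed constant size bins," *Theoret. Comput. Sci.*, vol. 380, 2007.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[15] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
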